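# A Minimum Speed Forces Lipschitz Swarm Controllers to Sense Half the Swarm's Length in a Narrowing Trapezoid Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Bai and Quan proposed a short-range controller for guiding any number of robots with a positive minimum speed through a trapezoid virtual tube. This paper determines the limits of such a guarantee. We consider $M$ discs of diameter $d$ in an obstacle-free tube that narrows by at least $d$. A Lipschitz feedback must keep them apart and inside the tube from every collision-free state.

Suppose that both legs incline inward by less than $\arccos(v_{\min}/v_{\max})$, a weaker limit than that of the earlier work. Then passage can be guaranteed if and only if the exit width available to the centers exceeds $(M-1)d$ and the detection radius exceeds $\lfloor M/2\rfloor d$. Both conditions are necessary at every angle and every positive minimum speed. Under the same width condition, any radius above $d$ suffices if robots may stop, and any radius above $(M-1)d$ suffices at every angle, even at constant speed. Finally, in the open plane, the supremum of the disturbances that a finite-range Lipschitz law based on relative positions can withstand is $(v_{\max}-v_{\min})/2$.

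## I. Introduction

### A. Background

A virtual tube is a planned region through which a swarm travels under feedback control. When the tube narrows, the robots must make room for one another. Multicopters can wait for their turn, but fixed-wing aircraft cannot. This paper measures what the inability to stop costs a distributed controller.

### B. Existing Strategies and Obstructions

Gao, Bai and Quan [1] add a minimum speed to the trapezoid virtual tube of [2]. Their command is a forward term of norm $v$ plus a repulsive term saturated at $v'_{\max}$. They require

$$v+v'_{\max}\le v_{\max},\qquad v-v'_{\max}\ge v_{\min},\qquad \cos\theta\ge 1-\frac{v'^2_{\max}}{2v^2},\tag{1}$$

where $\theta$ is the larger inclination of the legs. Under (1), safety is asserted for any number of robots and all collision-free initial positions, with a fixed detection radius. Song, Gao and Quan [3] later plan the speed and density of the swarm from global information, and note that collisions can still occur.

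Barrier function methods give sufficient sensing radii for robots that can brake [4] and for pairs of fixed-wing aircraft [5]. The latter work also shows that particular barrier functions fail under limited sensing. Neither gives a lower bound over all controllers in terms of the swarm size.

Topological obstructions to continuous safe feedback are given in [6], [7]. They rest on the Euler characteristic of the safe set and apply equally to centralized control. The sensing bound below holds in tubes where a centralized solution exists.

### C. Motivation and Contribution

It is argued informally in [1] that a minimum speed is harder to guarantee than the absence of local minima, because a zero command has no direction. We turn this observation into lower bounds. A continuous command that never vanishes has a continuous heading, and the two legs impose conflicting conditions on headings.

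The first three contributions concern Lipschitz feedback that is safe from every collision-free state, in a tube that narrows by at least one robot diameter $d$.

- For every positive minimum speed, the detection radius must exceed $\lfloor M/2\rfloor d$ and the swarm must be unable to span the exit. In particular, four robots defeat every controller with radius at most $2d$, however wide the tube is and however gently it narrows.
- These two conditions are sufficient when $\cos\theta>v_{\min}/v_{\max}$, which follows from (1).
- For a swarm that cannot span the exit, a radius above $(M-1)d$ removes the angle condition. Without a minimum speed, any radius above $d$ suffices.
- In the open plane, no finite-range Lipschitz law based on relative positions withstands a disturbance above $(v_{\max}-v_{\min})/2$ when $v_{\min}>0$. The controller structure of [1] withstands every smaller disturbance.

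The first lower bound combines the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [8] with the device of assembling a large fictitious system from copies of a small one [9]. Wall-to-wall chains are known critical configurations of hard discs [10]. We know of no earlier sensing bound that grows with the swarm size for this problem.

## II. Problem Formulation

### A. Robot Model

There are $M\ge2$ robots in $\mathbb R^2$, with positions $\mathbf p_i=(x_i,y_i)$ and dynamics

$$\dot{\mathbf p}_i=\mathbf v_{\mathrm c,i},\qquad v_{\min}\le\|\mathbf v_{\mathrm c,i}\|\le v_{\max}.\tag{2}$$

Each safety area is a disc of diameter $d=2r_{\mathrm s}$. Write $\mathbf e(\psi)=(\cos\psi,\sin\psi)$, $\mathbf e_1=(1,0)$, $\mathbf e_2=(0,1)$ and $a_+=\max(a,0)$. Throughout,

$$m=M-1,\qquad N=\lfloor M/2\rfloor=\lceil m/2\rceil .$$

### B. Trapezoid Virtual Tube Model

We describe the tube by the region available to the centers. Moving the legs and the starting base inward by $r_{\mathrm s}$ gives

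$$\mathcal C=\{(x,y):0\le x\le L,\ y_{\mathrm r}(x)\le y\le y_{\mathrm h}(x)\},$$

$$y_{\mathrm h}(x)=\tfrac12W_1+(L-x)\tan\theta_{\mathrm h},\qquad y_{\mathrm r}(x)=-\tfrac12W_1-(L-x)\tan\theta_{\mathrm r}.$$

The subscripts h and r denote the left and right legs. The finishing line $x=L$ has width $W_1>0$, and the starting line $x=0$ has width $W_0$. Put $\theta=\max(\theta_{\mathrm h},\theta_{\mathrm r})$. The inward unit normals of the legs satisfy

$$\mathbf n_{\mathrm h}^{\mathrm T}\mathbf e(\psi)=-\sin(\psi+\theta_{\mathrm h}),\qquad \mathbf n_{\mathrm r}^{\mathrm T}\mathbf e(\psi)=\sin(\psi-\theta_{\mathrm r}).\tag{3}$$

The *gaps* are

$$g_{ij}=\|\mathbf p_i-\mathbf p_j\|-d,\quad g_{\mathrm h,i}=y_{\mathrm h}(x_i)-y_i,\quad g_{\mathrm r,i}=y_i-y_{\mathrm r}(x_i),\quad g_{\mathrm s,i}=x_i .$$

We have $\dot g_{\mathrm h,i}=\mathbf n_{\mathrm h}^{\mathrm T}\mathbf v_{\mathrm c,i}/\cos\theta_{\mathrm h}$, and similarly for the right leg.

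A *state* is a nonempty subset of the robots, placed in $\mathcal C$ with all gaps nonnegative. It is *collision-free* if all gaps are positive.

### C. Problem Formulation

**Assumption 1.** The tube has no obstacles, $\theta_{\mathrm h},\theta_{\mathrm r}\in(0,\pi/2)$, and $W_0\ge W_1+d$.

**Assumption 2.** As in [1], a robot is removed when it reaches the finishing line.

**Assumption 3.** For each subset of the robots, the commands are Lipschitz functions of the state. The command of robot $i$ does not change when a robot at distance at least $r_{\mathrm d}$ from it is deleted. We call $r_{\mathrm d}$ the *detection radius*.

Commands may depend on the tube, on absolute positions, on IDs and on $M$. A controller is *safe* if, from every collision-free state, all gaps of the remaining robots stay positive.

- **Distributed passing-through control problem.** Under Assumptions 1–3, find a safe controller that satisfies (2) and brings all robots to the finishing line in finite time from every collision-free state.

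**Remark 1.** Safety here includes not backing out through the starting line, whereas the tube boundary in [1] consists of the legs only. Any controller that never commands backward motion meets this extra requirement. Inside the tube, every heading is allowed.

## III. Necessary Conditions within a Trapezoid Virtual Tube

### A. Preliminaries

We use the following case of the KKM lemma [8]: *if three closed sets cover a triangle and each contains a different side, then they have a common point.*

**Lemma 1.** Let $\Delta$ be a closed triangle with sides $E_{\mathrm s},E_{\mathrm h},E_{\mathrm r}$. Let $\mathbf a,\mathbf b:\Delta\to\mathbb R^2\setminus\{\mathbf 0\}$ be continuous, and suppose that

(i) $\mathbf e_1^{\mathrm T}\mathbf a\ge0$ and $\mathbf e_1^{\mathrm T}\mathbf b\ge0$ on $E_{\mathrm s}$;

(ii) $\mathbf n_{\mathrm h}^{\mathrm T}\mathbf a\ge0$ on $E_{\mathrm h}$, and $\mathbf n_{\mathrm r}^{\mathrm T}\mathbf b\ge0$ on $E_{\mathrm r}$.

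Then at some point of $\Delta$,

$$\mathbf e_2^{\mathrm T}\mathbf a\le-\|\mathbf a\|\sin\theta_{\mathrm h}\qquad\text{and}\qquad\mathbf e_2^{\mathrm T}\mathbf b\ge\|\mathbf b\|\sin\theta_{\mathrm r}.$$

*Proof.* Since $\Delta$ is simply connected, $\mathbf a$ and $\mathbf b$ have continuous real-valued headings $\alpha$ and $\beta$. By (i), we may choose both to lie in $[-\pi/2,\pi/2]$ on $E_{\mathrm s}$.

By (3) and (ii), the values of $\alpha$ on $E_{\mathrm h}$ lie in a single interval $[-\pi-\theta_{\mathrm h},-\theta_{\mathrm h}]+2\pi n$ with $n\in\mathbb Z$. This interval meets $[-\pi/2,\pi/2]$, because $E_{\mathrm h}$ and $E_{\mathrm s}$ share a vertex. Hence $n=0$, and $\alpha\le-\theta_{\mathrm h}$ on $E_{\mathrm h}$. Likewise $\beta\ge\theta_{\mathrm r}$ on $E_{\mathrm r}$.

The closed sets

$$\{\alpha\le-\theta_{\mathrm h}\},\qquad\{\beta\ge\theta_{\mathrm r}\},\qquad\{\alpha\ge-\pi/2,\ \beta\le\pi/2\}$$

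therefore contain $E_{\mathrm h}$, $E_{\mathrm r}$ and $E_{\mathrm s}$, respectively. A point outside the first two lies in the third, so the KKM lemma gives a common point. At that point $\alpha\in[-\pi/2,-\theta_{\mathrm h}]$ and $\beta\in[\theta_{\mathrm r},\pi/2]$. $\square$

### B. Infeasibility Analysis

Consider a row of touching robots abreast that is long enough to span the exit. Lemma 1 gives a position at which its two ends move toward each other, so some adjacent pair must be closing. The row may contain far more than $M$ robots. With a short detection radius, however, $M$ robots reproduce everything that the closing pair senses.

**Theorem 1.** Under Assumptions 1–3, suppose that a safe controller satisfies (2) with $v_{\min}>0$. Then

$$W_1>(M-1)d\qquad\text{and}\qquad r_{\mathrm d}>\lfloor M/2\rfloor d.\tag{4}$$

*Proof.* See Appendix A. $\square$

**Remark 2.** The proof uses only safety, and the failing initial states contain an open set. Tolerating deadlocks or a zero-measure set of exceptions therefore does not help. The theorem does concern one fixed controller facing arbitrarily small initial gaps. It does not exclude switching controllers, gains that are unbounded at contact, or controllers that require an initial clearance.

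## IV. Vector Field Design within a Trapezoid Virtual Tube

### A. Preliminaries

For a unit vector $\mathbf e$ and thresholds $s,\tau\ge0$, define a directed graph $\mathcal G(\mathbf e,s,\tau)$ on the robots by

$$i\to j\iff g_{ij}<s\ \text{ and }\ \mathbf e^{\mathrm T}(\mathbf p_j-\mathbf p_i)>\tau.$$

This graph is acyclic. Let $P_i^-$ and $P_i^+$ be the largest numbers of arcs in directed paths ending and starting at $i$, respectively. With $T(a)=\min(a,m/2)$, the *rank* of robot $i$ is

$$\rho_i(\mathbf e,s,\tau)=T(P_i^-)-T(P_i^+).$$

**Lemma 2.** (i) $|\rho_i|\le m/2$. (ii) If $i\to j$, then $\rho_j-\rho_i\ge1$. (iii) The rank $\rho_i$ depends only on robots at distance less than $N(d+s)$ from robot $i$.

*Proof.* Part (i) is immediate. Part (iii) holds because paths of at most $N$ arcs determine $T(P_i^\pm)$.

For (ii), put $a=P_i^-$ and $b=P_j^+$. Then $P_j^-\ge a+1$ and $P_i^+\ge b+1$, so

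$$\rho_j-\rho_i\ge[T(a+1)-T(a)]+[T(b+1)-T(b)].$$

Both brackets are nonnegative. If $\min(a,b)\le m/2-1$, one of them equals $1$. Otherwise the integers $a,b$ are both at least $(m-1)/2$. Joining the two paths through the arc $i\to j$ gives $a+b+1\le m$. Hence $a=b=(m-1)/2$, and each bracket equals $1/2$. $\square$

### B. Distributed Vector Field Controller Design

Suppose that (4) holds and that

$$0<v_{\min}<v_{\max}\cos\theta.\tag{5}$$

Set

$$\mu=\tfrac13(v_{\max}\cos\theta-v_{\min}),\quad v_0=v_{\min}+\mu,\quad \kappa=\frac{\mu}{\cos\theta},\quad H=v_0\tan\theta+\kappa.$$

By (4), we can choose $\eta>0$ so small that

$$N(d+\eta)\le r_{\mathrm d},\qquad m(d+\eta)+4\eta\le W_1,\qquad H\eta/d\le\mu/m.\tag{6}$$

*1) Lateral steering term.* Let $\Lambda$ be the continuous nonincreasing function that equals $v_0\tan\theta_{\mathrm r}+\kappa$ on $(-\infty,-\eta]$, equals $-v_0\tan\theta_{\mathrm h}-\kappa$ on $[\eta,\infty)$, and is affine in between. Then $|\Lambda|\le H$. Robot $i$ applies $\Lambda$ to

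$$c_i(s)=y_i-(d+\eta)\rho_i(\mathbf e_2,s,s).$$

This is the robot's estimate of the lateral center of its chain. Using $c_i$ in place of $y_i$ prevents the two ends of a chain from steering toward each other.

*2) Robot avoidance term.* Define

$$\mathbf J_i(s)=\frac1{2m}\int_0^{2\pi}\rho_i(\mathbf e(\phi),s,0)\,\mathbf e(\phi)\,\mathrm d\phi.$$

*3) Swarm controller.* The command averages both terms over the threshold $s$:

$$\mathbf v_{\mathrm c,i}=v_0\mathbf e_1+\frac1\eta\int_0^\eta\big[\Lambda(c_i(s))\,\mathbf e_2+\mu\mathbf J_i(s)\big]\,\mathrm ds.\tag{7}$$

It requires no IDs, memory or communication.

### C. Convergence Analysis

**Theorem 2.** Under Assumptions 1–3 and condition (5), the distributed passing-through control problem is solvable if and only if (4) holds. In that case (7) solves it, and all robots finish within time $L/v_{\min}$.

*Proof.* Necessity is Theorem 1. For sufficiency, see Appendix B. $\square$

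**Remark 3.** Every angle allowed by (1) satisfies (5). Indeed, put $\sigma=(v_{\max}-v_{\min})/(v_{\max}+v_{\min})\in(0,1)$. Then (1) gives $v'_{\max}/v\le\sigma$, and hence

$$\cos\theta\ge1-\frac{\sigma^2}2>\frac{1-\sigma}{1+\sigma}=\frac{v_{\min}}{v_{\max}}.$$

### D. Controller Design for Two Extreme Speed Ranges

With about twice the detection radius, no relationship between the angle and the speeds is needed.

**Theorem 3.** Under Assumptions 1–3, suppose that $W_1>(M-1)d$ and $r_{\mathrm d}>(M-1)d$. Then the problem is solvable with every robot moving at the constant speed $v_{\max}$.

*Proof.* See Appendix C. $\square$

The next result shows that the growth of the radius with $M$ is caused by the minimum speed.

**Theorem 4.** Under Assumptions 1–3, suppose that $v_{\min}=0$, $W_1>(M-1)d$ and $r_{\mathrm d}>d$. Then the problem is solvable by a controller under which the robots are never all at rest.

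*Proof.* See Appendix D. $\square$

## V. Disturbance Tolerance under Speed Constraints

Each forward term in [1] confines the command to a disc inside the annulus (2), of radius at most

$$\delta^*=\tfrac12(v_{\max}-v_{\min}).$$

This appears wasteful, since two robots can separate at speed $2v_{\max}$. We show that the rest of the annulus adds no robustness.

Consider the open plane, which idealizes the middle area of a large tube, with dynamics

$$\dot{\mathbf p}_i=\mathbf v_{\mathrm c,i}+\mathbf w_i,\qquad\|\mathbf w_i(t)\|\le\delta.$$

A *relative law* satisfies the speed bounds in (2) and Assumption 3, and depends on positions only through their differences. The modified controller of [1] has this form in the middle area. A law *tolerates* $\delta$ if no such disturbance causes a contact, starting from any state whose pairwise distances are at least $r_{\mathrm d}$. Small initial gaps play no role here.

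**Theorem 5.** Let $v_{\min}>0$, $r_{\mathrm d}>d$ and $M\ge2$.

(i) No relative law tolerates any $\delta>\delta^*$.

(ii) Every $\delta<\delta^*$ is tolerated by a relative law consisting of a constant forward term and a repulsive term saturated at $\delta^*$.

*Proof.* See Appendix E. $\square$

## VI. Examples and Comparison

For fixed parameters with $k_{\mathrm t}>1$, the modified controller of [1] satisfies Assumption 3 with $r_{\mathrm d}=r_{\mathrm a}+r_{\mathrm s}$, where $r_{\mathrm a}$ is the avoidance radius. The table evaluates our conditions at the parameters reported there.

| Quantity | Simulation in [1] | Experiment in [1] |
|---|---|---|
| Number of robots | 120 | 7 |
| Diameter $d$ | 0.5 m | 0.15 m |
| Detection radius used | 0.75 m | 0.2 m |
| Radius that must be exceeded, by (4) | 30 m | 0.45 m |
| Largest $M$ that the radius used permits | 3 | 3 |

If $v\cos\theta\ge v'_{\max}$, that controller never commands backward motion. The failure given by Theorem 1 is then a contact with a robot or a leg. Hence the guarantee in Theorem 1 and Remark 4 of [1] cannot hold in general with parameters fixed before the initial state. Since [1] starts each disc entirely before the finishing line, our theorem is applied here to the tube shortened by $r_{\mathrm s}$. The reported runs start from particular states and are not contradicted.

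The admissible angle, in contrast, increases. For the simulation speeds of 0.5 and 3.5 m/s, (1) allows about $44^\circ$ and (5) allows about $82^\circ$. For a speed ratio of 1.5, the limits are about $11^\circ$ and $48^\circ$.

## VII. Conclusions

For Lipschitz feedback that is safe from every collision-free state, a positive minimum speed raises the required detection radius in a narrowing tube from $d$ to at least $\lfloor M/2\rfloor d$. Under (5), this radius and the exit width characterize solvability exactly. In the open plane, the saturation level of [1] gives the optimal disturbance threshold among relative laws.

One case remains unresolved. When $v_{\min}\ge v_{\max}\cos\theta$ and the swarm cannot span the exit, the critical radius is located only between $\lfloor M/2\rfloor d$ and $(M-1)d$. Obstacles and a prescribed turning radius are not treated.

## Appendix A. Proof of Theorem 1

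Suppose that (4) fails. Let $k=\lceil W_1/d\rceil$, so that $W_1\le kd<W_0$. The set

$$\Delta=\{(x,y):x\ge0,\ y_{\mathrm r}(x)\le y\le y_{\mathrm h}(x)-kd\}$$

is a nondegenerate triangle whose apex has $x\le L$. For $\mathbf z\in\Delta$, consider the row of points

$$\mathbf z+ld\,\mathbf e_2\in\mathcal C,\qquad l=0,\dots,k,$$

and give point $l$ the ID $1+(l\bmod M)$. Any run of at most $M$ consecutive points has distinct IDs and is therefore a state.

Label the sides of $\Delta$ as follows. On $E_{\mathrm s}$ the row lies on the starting line. On $E_{\mathrm h}$ point $k$ lies on the left leg. On $E_{\mathrm r}$ point $0$ lies on the right leg.

*Step 1: in such a run, a gap that equals zero has nonnegative derivative.* This is Nagumo's tangency condition, which we verify directly.

First let $\mathbf z$ differ from the apex, so that no robot is on the finishing line. The run is a limit of collision-free states: move $\mathbf z$ slightly into the interior of $\Delta$, and then widen the spacing slightly. Suppose that a vanishing gap has negative derivative. By continuity, this derivative is at most some $-c<0$ in a neighborhood of the run. Speeds are bounded, so trajectories starting close enough remain in that neighborhood for a fixed time. From every sufficiently close collision-free state the gap then reaches zero, contradicting safety.

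The inequalities extend to the apex by continuity along the sides of $\Delta$.

*Step 2: commands for the whole row.* We define continuous maps $\mathbf f_l:\Delta\to\mathbb R^2$ with $\|\mathbf f_l\|\ge v_{\min}$.

If $W_1\le(M-1)d$, then $k+1\le M$ and the whole row is a state. Let $\mathbf f_l(\mathbf z)$ be the command of point $l$ in that state.

Otherwise $r_{\mathrm d}\le Nd$. Let

$$R_l=\{l'\in\{0,\dots,k\}:|l'-l|<N\},$$

and let $\mathbf f_l(\mathbf z)$ be the command of point $l$ in the state $R_l$. The run $R_l\cup R_{l+1}$ has at most $2N\le M$ points, so it is also a state. Its only possible point outside $R_l$ is at distance $Nd\ge r_{\mathrm d}$ from point $l$. The same holds for $R_{l+1}$ and point $l+1$. By Assumption 3, points $l$ and $l+1$ receive the commands $\mathbf f_l$ and $\mathbf f_{l+1}$ in this state.

*Step 3: contradiction.* In both cases, Step 1 gives $\mathbf e_2^{\mathrm T}(\mathbf f_{l+1}-\mathbf f_l)\ge0$ for $0\le l<k$. Summing,

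$$\mathbf e_2^{\mathrm T}(\mathbf f_k-\mathbf f_0)\ge0\quad\text{on }\Delta.$$

Applied to the starting line and the legs, Step 1 also shows that $\mathbf a=\mathbf f_k$ and $\mathbf b=\mathbf f_0$ satisfy the hypotheses of Lemma 1. At some point of $\Delta$, therefore,

$$\mathbf e_2^{\mathrm T}(\mathbf f_k-\mathbf f_0)\le-v_{\min}(\sin\theta_{\mathrm h}+\sin\theta_{\mathrm r})<0.$$

This is a contradiction. $\square$

## Appendix B. Proof of Theorem 2

Here and below we use that a positive gap satisfying $\dot g\ge-Cg$ stays positive.

*Regularity.* By Lemma 2(iii) and (6), the controller (7) has detection radius $r_{\mathrm d}$. Now compare two states in which corresponding positions differ by at most $\varepsilon$. Each $g_{ij}$ and each $y_j-y_i$ changes by at most $2\varepsilon$. Each direction $\mathbf p_j-\mathbf p_i$ turns by $O(\varepsilon/d)$.

The graphs used in (7) thus differ only for a set of parameters $s$ or $(\phi,s)$ of measure $O(\varepsilon)$, uniformly over states. Outside that set the ranks agree. Since the integrands are bounded and $\Lambda$ is Lipschitz, (7) is Lipschitz.

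*Speed and progress.* For every unit vector $\mathbf n$,

$$\int_0^{2\pi}|\mathbf n^{\mathrm T}\mathbf e(\phi)|\,\mathrm d\phi=4.\tag{8}$$

With Lemma 2(i), this gives $\|\mathbf J_i\|\le1$. Therefore

$$\dot x_i\ge v_0-\mu=v_{\min},\qquad \|\mathbf v_{\mathrm c,i}\|\le\frac{v_0}{\cos\theta}+\kappa+\mu\le\frac{v_0+2\mu}{\cos\theta}=v_{\max}.$$

This proves (2), the time bound and the positivity of $g_{\mathrm s,i}$.

*Legs.* If $g_{\mathrm h,i}\le\eta$, then $y_i\ge W_1/2-\eta$. By (6),

$$c_i(s)\ge\tfrac12W_1-\eta-\tfrac12m(d+\eta)\ge\eta$$

for all $s$. Hence $\Lambda(c_i(s))=-v_0\tan\theta_{\mathrm h}-\kappa$, and

$$\dot g_{\mathrm h,i}\ge\kappa-\mu/\cos\theta_{\mathrm h}\ge0.$$

So this gap stays positive. The right leg is symmetric.

*Pairs.* Label a pair so that $y_j\ge y_i$. Let $\mathbf n=(n_x,n_y)$ be the unit vector from $\mathbf p_i$ to $\mathbf p_j$. Then $\dot g_{ij}=\eta^{-1}\int_0^\eta Q(s)\,\mathrm ds$, where

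$$Q(s)=n_y\big[\Lambda(c_j(s))-\Lambda(c_i(s))\big]+\mu\,\mathbf n^{\mathrm T}\big[\mathbf J_j(s)-\mathbf J_i(s)\big].$$

Always $Q(s)\ge-2(H+\mu)$. We claim that $Q(s)\ge0$ when $g_{ij}<s\le\eta$.

For such $s$, the graph $\mathcal G(\mathbf e,s,0)$ contains $i\to j$ if $\mathbf n^{\mathrm T}\mathbf e>0$, and contains $j\to i$ if $\mathbf n^{\mathrm T}\mathbf e<0$. Lemma 2(ii) gives $(\rho_j-\rho_i)\,\mathbf n^{\mathrm T}\mathbf e\ge|\mathbf n^{\mathrm T}\mathbf e|$. By (8), the second term of $Q(s)$ is at least $2\mu/m$. For the first term there are two cases.

- If $y_j-y_i>s$, then $i\to j$ in $\mathcal G(\mathbf e_2,s,s)$. Thus $c_j-c_i\le y_j-y_i-(d+\eta)<0$, and the first term is nonnegative.
- If $y_j-y_i\le s$, then $n_y\le\eta/d$. By (6), the first term is at least $-2H\eta/d\ge-2\mu/m$.

This proves the claim. The remaining values of $s$ have total length at most $g_{ij}$, so

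$$\dot g_{ij}\ge-2(H+\mu)\,g_{ij}/\eta.$$

Hence the controller is safe. $\square$

## Appendix C. Proof of Theorem 3

For distinct robots $i_0,\dots,i_n$, we have $W_1\le y_{\mathrm h}(x_{i_0})-y_{\mathrm r}(x_{i_n})$ and $n\le m$. The triangle inequality gives

$$g_{\mathrm h,i_0}+\sum_{l=1}^ng_{i_{l-1}i_l}+g_{\mathrm r,i_n}\ge W_1-md.\tag{9}$$

Put $\eta=\min(W_1,r_{\mathrm d})-md>0$ and $\gamma=\theta_{\mathrm h}+\theta_{\mathrm r}$. Let $D_{\mathrm h,i}$ be the minimum of

$$\sum_{l=1}^ng_{i_{l-1}i_l}+g_{\mathrm h,i_n}$$

over sequences of distinct robots with $i_0=i$ and $n\ge0$. Define $D_{\mathrm r,i}$ similarly. These are shortest-path distances with nonnegative weights. Hence $D_{\mathrm h,i}\le g_{\mathrm h,i}$ and $|D_{\mathrm h,i}-D_{\mathrm h,j}|\le g_{ij}$, and likewise for the right leg. Joining two minimizing paths, erasing loops and applying (9) gives $D_{\mathrm h,i}+D_{\mathrm r,i}\ge\eta$.

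The controller is

$$\mathbf v_{\mathrm c,i}=v_{\max}\mathbf e(\psi_i),\qquad \psi_i=-\theta_{\mathrm h}\Big(1-\frac{D_{\mathrm h,i}}\eta\Big)_++\theta_{\mathrm r}\Big(1-\frac{D_{\mathrm r,i}}\eta\Big)_+.$$

It is Lipschitz. Only paths of weight below $\eta$ affect it, and their robots are at distance less than $md+\eta\le r_{\mathrm d}$ from robot $i$. Since $\psi_i\in[-\theta_{\mathrm h},\theta_{\mathrm r}]$, we have $\dot x_i\ge v_{\max}\cos\theta>0$.

For a pair, $|\psi_i-\psi_j|\le\gamma g_{ij}/\eta$, so $\dot g_{ij}\ge-v_{\max}\gamma g_{ij}/\eta$. For the left leg, $D_{\mathrm r,i}\ge\eta-D_{\mathrm h,i}$ gives

$$0\le\psi_i+\theta_{\mathrm h}\le\gamma D_{\mathrm h,i}/\eta\le\gamma g_{\mathrm h,i}/\eta.$$

By (3), $\dot g_{\mathrm h,i}\ge-v_{\max}\gamma g_{\mathrm h,i}/(\eta\cos\theta_{\mathrm h})$. The right leg is symmetric. $\square$

## Appendix D. Proof of Theorem 4

Each robot limits its own approach to every neighbor, as with buffered Voronoi cells [11]. Put $\eta=r_{\mathrm d}-d$. Let $\mathcal K_i$ consist of the pairs

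$$(g_{\mathrm h,i},\mathbf n_{\mathrm h}),\qquad(g_{\mathrm r,i},\mathbf n_{\mathrm r}),\qquad\Big(g_{ij},\frac{\mathbf p_i-\mathbf p_j}{\|\mathbf p_i-\mathbf p_j\|}\Big)\quad(j\ne i).$$

Define

$$\chi_i(\phi)=\min\Big\{1,\min_{(g,\mathbf n)\in\mathcal K_i}\Big[\frac g\eta+(\mathbf n^{\mathrm T}\mathbf e(\phi))_+\Big]\Big\},\qquad \mathbf v_{\mathrm c,i}=\frac{v_{\max}}\pi\int_{-\pi/2}^{\pi/2}\chi_i(\phi)\mathbf e(\phi)\,\mathrm d\phi.$$

This controller satisfies Assumption 3, $\|\mathbf v_{\mathrm c,i}\|\le v_{\max}$ and $\dot x_i\ge0$. For $(g,\mathbf n)\in\mathcal K_i$, we have $\chi_i(\phi)\le g/\eta$ whenever $\mathbf n^{\mathrm T}\mathbf e(\phi)<0$. Hence $\mathbf n^{\mathrm T}\mathbf v_{\mathrm c,i}\ge-v_{\max}g/\eta$, which proves safety.

For progress, take any state and a connected component of its contact graph. By (9), this component does not touch both legs. By symmetry, suppose that it misses the right leg. Choose $\phi\in(-\pi/2,-\theta_{\mathrm h})$ so that the numbers $\mathbf e(\phi)^{\mathrm T}\mathbf p_j$ are distinct, and let robot $i$ maximize them within the component.

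Every $(g,\mathbf n)\in\mathcal K_i$ with $g=0$ then has $\mathbf n^{\mathrm T}\mathbf e(\phi)>0$. Thus $\chi_i>0$ near $\phi$, and $\dot x_i>0$. The set of states is compact, so $\sum_i\dot x_i\ge c$ for some constant $c>0$. All robots finish within time $ML/c$. $\square$

## Appendix E. Proof of Theorem 5

*Part (i).* Consider two robots, with $\mathbf q=\mathbf p_1-\mathbf p_2$ and commands $\mathbf a(\mathbf q),\mathbf b(\mathbf q)$ on $E=\{\|\mathbf q\|\ge d\}$. Both commands are nonzero and are constant for $\|\mathbf q\|\ge r_{\mathrm d}$. Their winding numbers therefore vanish, so they have Lipschitz real-valued headings $\alpha,\beta$ on $E$.

Let $\mathbf u=\mathbf e((\alpha+\beta)/2)$. Then

$$\mathbf u^{\mathrm T}(\mathbf a-\mathbf b)=(\|\mathbf a\|-\|\mathbf b\|)\cos\frac{\alpha-\beta}2\ge-2\delta^*.$$

Under the disturbance $\mathbf w_1=-\mathbf w_2=\delta\mathbf u(\mathbf q)$, the relative motion is

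$$\dot{\mathbf q}=\mathbf X(\mathbf q)=\mathbf a-\mathbf b+2\delta\mathbf u .$$

Since $\mathbf u^{\mathrm T}\mathbf X\ge2(\delta-\delta^*)>0$, the field $\mathbf X$ has no zero. It is also constant for $\|\mathbf q\|\ge r_{\mathrm d}$. In complex notation, therefore, $\mathbf X=\exp\zeta$ with $\zeta$ Lipschitz on $E$. A Lipschitz extension of $\zeta$ over the disc $\|\mathbf q\|<d$ extends $\mathbf X$ to the plane without zeros.

We now use the Poincaré–Bendixson theory [12]: a planar locally Lipschitz field with a bounded half-orbit has a zero or a periodic orbit, and every periodic orbit encloses a zero. It follows that the backward orbit of the origin is unbounded.

Start at a point of this orbit with $\|\mathbf q\|>r_{\mathrm d}$, and follow it forward until $\|\mathbf q\|=d$ for the first time. This arc lies in $E$. It is thus a motion of the disturbed robots, and it ends in contact.

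*Part (ii).* We adapt the Lyapunov argument of [1]. For a gain $K>0$, put

$$o_{ij}=(r_{\mathrm d}-\|\mathbf p_i-\mathbf p_j\|)_+,\qquad V=\frac K2\sum_{i<j}o_{ij}^2,\qquad\mathbf F_i=-\nabla_{\mathbf p_i}V.$$

Use the relative law

$$\mathbf v_{\mathrm c,i}=\tfrac12(v_{\max}+v_{\min})\mathbf e_1+\mathrm{sat}(\mathbf F_i,\delta^*),$$

where sat shortens a vector to norm at most $\delta^*$ without changing its direction. Since $\sum_i\mathbf F_i=\mathbf 0$,

$$\dot V\le\sum_i\|\mathbf F_i\|\big(\delta-\min(\|\mathbf F_i\|,\delta^*)\big).$$

Each summand is at most $\delta^2/4$ and tends to $-\infty$ as $\|\mathbf F_i\|\to\infty$.

Let $o=\max o_{ij}$, and suppose that $o>0$. Let $S$ be a component of the graph $\{o_{ij}>0\}$ containing a maximizing pair, and fix $i_0\in S$. Up to the first contact,

$$M^2r_{\mathrm d}\max_i\|\mathbf F_i\|\ge\sum_{i\in S}\mathbf F_i^{\mathrm T}(\mathbf p_i-\mathbf p_{i_0})=K\sum_{\substack{i,j\in S\\ i<j}}o_{ij}\|\mathbf p_i-\mathbf p_j\|\ge Kod.$$

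So there is a constant $C$, independent of $K$, such that $\dot V<0$ whenever $Ko\ge C$.

We have $V(0)=0$ and $Ko^2/2\le V\le KM^2o^2/4$. Hence $V$ never exceeds $M^2C^2/(4K)$, and $o\le MC/K$. For $K>MC/(r_{\mathrm d}-d)$, no contact occurs. $\square$

## References

[1] Y. Gao, C. Bai, and Q. Quan, "Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints," arXiv:2212.12640.

[2] Y. Gao, C. Bai, and Q. Quan, "Distributed control for a multiagent system to pass through a connected quadrangle virtual tube," *IEEE Transactions on Control of Network Systems*, vol. 10, no. 2, pp. 693–705, 2023.

[3] W. Song, Y. Gao, and Q. Quan, "Speed and density planning for a speed-constrained robot swarm through a virtual tube," arXiv:2310.00623.

[4] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Transactions on Robotics*, vol. 33, no. 3, pp. 661–674, 2017.

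[5] E. Squires, R. Konda, P. Pierpaoli, S. Coogan, and M. Egerstedt, "Safety with limited range sensing constraints for fixed wing aircraft," arXiv:2010.10883.

[6] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422.

[8] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fundamenta Mathematicae*, vol. 14, pp. 132–137, 1929.

[9] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, pp. 26–39, 1986.

[10] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *International Mathematics Research Notices*, no. 9, pp. 2577–2592, 2014.

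[11] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, no. 2, pp. 1047–1054, 2017.

[12] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964, ch. VII.
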